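# Adaptive Reweighting for Model Counting with Sparse Parity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Short parity constraints make hashing-based model counting cheaper per solver call, but they inflate the variance of the count. Kuck et al. [2019] obtain upper bounds by averaging over a number of repetitions proportional to the relative variance. We show that adaptivity reduces the worst-case cost to essentially the eighth root of this requirement. Fix $\alpha\in(0,1)$, let the constraint length $w$ be sufficiently large, and suppose that $\Lambda=\alpha n(1-2H^{-1}(\alpha))^{2w}\ge1$, where $n$ is the number of variables and $H$ is the binary entropy. For formulas with at least $2^{\alpha n}$ models, the variance criterion demands $e^{(1-o(1))\Lambda}$ repetitions in the worst case, up to polynomial factors, for every family of length $w$. Our algorithm weights each solution using marginals estimated from neighboring solutions. It needs no variance hypothesis, and it attains inverse polynomial relative error with $n^{O(1)}e^{(1/8+\eta)\Lambda}$ solver calls, for any fixed $\eta>0$. The constant $1/8$ is optimal among black-box algorithms whose constraint matrices are sparse in both rows and columns.

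## 1 INTRODUCTION

Model counting asks for the size of the set $S\subseteq\mathbb F_2^n$ of assignments that satisfy a Boolean formula. Hashing methods add $m$ random parity constraints, use a SAT solver to list the solutions in the resulting cell, and multiply their number by $2^m$ [Stockmeyer, 1983, Gomes et al., 2006, Chakraborty et al., 2013]. Solvers prefer short constraints. Short constraints, however, can place almost all solutions in a few cells that are almost never drawn. Lower bounds on $|S|$ then become loose, and upper bounds become invalid unless many cells are inspected.

For intuition, imagine counting birds by visiting one random roost each night. Most birds crowd into a few huge roosts, so the average of our counts stays far too low until we happen on one of these. Now suppose that every bird occasionally sleeps in a quiet roost, and that for any bird we catch we can learn how often it does so. We may then credit that bird with the reciprocal of this frequency. The estimate remains unbiased, and we never need to find a huge roost.

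Earlier work controls the variance of the plain count. Logarithmic length keeps it bounded when $m=\Theta(n)$ [Bogdanov and Guo, 2013, Zhao et al., 2016, Meel and Akshay, 2020]. With shorter constraints one accepts looser bounds [Ermon et al., 2014, Zhao et al., 2016], or pays with larger or more numerous cells [Traxler, 2016, Achlioptas and Theodoropoulos, 2017, Achlioptas et al., 2018, Dell and Lapinskas, 2018]. The closest work is that of Kuck et al. [2019], whose upper bound averages $K$ cell counts, with $K$ more than 16 times the relative variance. They also propose adapting the hash function to estimated marginals, and find experimentally that this improves lower bounds. Thornton [2026] adapts hash functions to sampled solutions while retaining the variance bound of pairwise independence. We know of no earlier proof that adaptivity lowers the worst-case exponent of the number of repetitions.

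We give such a proof. For each solution found, our algorithm draws further hash functions centered at that solution, collects one neighbor from each, and turns the neighbors' marginals into a weight. The table gives the resulting worst-case costs for $|S|\ge2^{\alpha n}$. Here $\alpha$ is fixed and $w$ is large. We omit polynomial factors and an arbitrarily small slack in the coefficient of $\Lambda$.

| Method | Cost | Statement |
|---|---|---|
| Variance criterion, any family of length $w$ | at least $e^{\Lambda}$ | Proposition 1(a) |
| Averaging cell counts, any sparse family | at least $e^{\Lambda/2}$ | Proposition 1(b) |
| Adaptive reweighting | at most $e^{\Lambda/8}$ | Theorem 1 |
| Any black-box algorithm with sparse queries | at least $e^{\Lambda/8}$ | Theorem 2 |

The second row shows that a sharper analysis of averaging cannot match the new estimator. For every sufficiently large constant $w$, the gain is exponential in $n$. Our results are asymptotic, and they concern constraints on the original variables, without auxiliary variables.

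## 2 BACKGROUND

**Model Counting with an Oracle.** A query consists of a system $Ax=b$ over $\mathbb F_2$ and a cutoff $s\ge1$. The solution set of the system is called a *cell*. If the cell contains $Z$ elements of $S$, the oracle returns $\min\{s,Z\}$ of them, chosen as it likes, at a cost of $\min\{s,Z+1\}$ *calls*. This is the cost of enumeration with a SAT solver.

A system is *$w$-sparse* if each constraint has at most $w$ variables and, after at most $\lceil n/w\rceil$ constraints are set aside, no variable occurs in more than $w^5$ constraints. This includes all biregular matrices with row length at most $w$ and at most $n$ rows.

**Parameters.** Fix $\alpha\in(0,1)$, and let $p\in(0,1/2)$ satisfy $H(p)=\alpha$. Put
$$\rho=1-2p,\qquad\theta=\rho^2,\qquad\Lambda=\alpha n\theta^w .$$
We always assume that $w$ is sufficiently large and that $\Lambda\ge1$. Thus $w$ ranges from a constant up to $\ln(\alpha n)/\ln(1/\theta)$. The notation $o(\cdot)$ refers to $w\to\infty$, uniformly in $n$, $m$ and $S$. Constants may depend on $\alpha$ and on the fixed parameters $\eta,c,\tau$ below.

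**The Cost of Averaging.** Draw a random $m\times n$ matrix $A$ and an independent uniform $b$. The count $Z$ has mean $\mu_m=|S|/2^m$, and we write $\sigma_m^2$ for its variance. Theorem 1 of Kuck et al. [2019] assumes known variance bounds satisfying $16\sigma_m^2<K\mu_m^2$. It concludes that a search over $m$, averaging $K$ counts per trial, gives an upper bound on $|S|$ with probability at least $1-\Delta$.

A single cardinality constraint makes this expensive. Let $\Sigma$ be the set of vectors of weight $\lceil pn+C_0\ln n\rceil$. We choose the constant $C_0$ so that $|\Sigma|>2n^42^{\alpha n}$.

**Proposition 1.** *Let $S=\Sigma$ and $\alpha n-n/w\le m\le n$.*

*(a) Every distribution over $m\times n$ matrices with row length at most $w$ has $1+\sigma_m^2/\mu_m^2\ge\frac12e^{(1-o(1))\Lambda}$.*

*(b) Fix $\eta\in(0,1/2)$, and suppose $\Lambda\ge C\ln n$ for a sufficiently large constant $C$. For every distribution over $w$-sparse $m\times n$ matrices, the average of $K\le e^{(1/2-\eta)\Lambda}$ cell counts is below $\mu_m/n$ with probability at least $1-2/n$. (Proof in Appendix.)*

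Using fewer rows does not help, since the mean cell size then exceeds $2^{n/w}$, which is far larger than $e^\Lambda$.

We make two changes to the averaging algorithm:

1. Marginals are estimated separately for each solution found (Section 3).
2. Each solution contributes a weight of mean one, computed from its marginals (Section 4).

## 3 ADAPTIVE LOCAL MARGINALS

**The Hash Family.** Assume that $w$ divides $n$; Section 7.4 removes this assumption. A matrix $A\sim\mathcal A^m$ has two independent parts.

- The first $3n/w$ rows form a matrix $G$. They are the indicators of the blocks of three independent uniform partitions of $[n]$ into blocks of size $w$ [Gallager, 1963].
- The other $r=m-3n/w$ rows come from independent uniform tuples $a_1,\dots,a_r\in[n]^w$. A tuple $a$ represents the parity $x_{a(1)}+\dots+x_{a(w)}$.

As in Achlioptas and Theodoropoulos [2017], placing every variable in three constraints separates solutions that are very close together.

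**Neighbors of a Solution.** Let $\ell=\lceil n/w^3\rceil$. At level $m$, draw a sequence $I$ of $\ell$ independent uniform indices, and independent matrices $B_1,\dots,B_n\sim\mathcal A^{m-2\ell}$. These choices are shared by all solutions at this level. Write $\hat x=((-1)^{x_j})_{j\le n}$.

> **Algorithm 1** LocalMarginals
>
> **Inputs:** a solution $x$; indices $I$; matrices $B_1,\dots,B_n$
>
> **Output:** a vector $u_x\in[-1,1]^n$
>
> 1. For $t=1,\dots,n$, let $\pi_t(x)$ be the cyclic lexicographic successor of $x$ in the class $\{y\in S: y_I=x_I,\ B_ty=B_tx\}$.
> 2. Return $u_x=\frac1n\sum_{t=1}^n\widehat{\pi_t(x)}$.

A successor costs at most $2n$ calls with added unit constraints. We first find the longest prefix of $x$ after which a 0 can be replaced by a 1 within the class, and then find the least completion. If there is no such prefix, we find the least element of the class.

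Each $\pi_t$ is a permutation of $S$, and it does not depend on which witnesses the oracle prefers. This property takes the place of uniform sampling in our analysis. Fixing a few random variables to simplify a distribution is the familiar pinning idea [Montanari, 2008].

## 4 VARIANCE REDUCTION VIA REWEIGHTING

For real vectors, write $\langle u,u'\rangle=\frac1n\sum_ju_ju'_j$ and $u^a=\prod_{i\le w}u_{a(i)}$. For a uniform tuple $a$,
$$\mathbb E_a[u^a(u')^a]=\langle u,u'\rangle^w.\tag{1}$$
Put $g_x(a)=\hat x^au_x^a$ and $e_x=\mathbb E_ag_x(a)=\langle\hat x,u_x\rangle^w$. We replace the cell count by
$$Y=\sum_{x\in S:\,Ax=b}W_x,\qquad W_x=\prod_{i=1}^r\frac{1-\frac12g_x(a_i)}{1-\frac12e_x}.\tag{2}$$
A solution thus gains weight from each constraint on which it disagrees with the prediction of its marginals.

The estimator is unbiased for every $S$ and every choice of $I,B_1,\dots,B_n$. Indeed, $\Pr[Ax=b\mid A]=2^{-m}$ and $\mathbb EW_x=1$, so $\mathbb EY=\mu_m$. Unbiased reweighting of this kind goes back to Horvitz and Thompson [1952], and Hadjis and Ermon [2015] treat hashing as importance sampling.

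**Remark 1.** The following heuristic, which the proofs do not use, explains the factor $\frac12$. On $\Sigma$, with $\mu_m\approx1$, the log of the predicted size of a random cell is roughly Gaussian with mean $-\Lambda/2$ and variance $\Lambda$. The plain count draws its mean from cells of log size $\Lambda/2$, which have probability $e^{-\Lambda/2}$. The weights move the mean to the midpoint, log size 0, which has probability $e^{-\Lambda/8}$. The same midpoint appears in Chernoff [1952] and in the geometric bridge of Meng and Wong [1996].

The next proposition attains this exponent for every set. As in Chatterjee and Diaconis [2018], we truncate before taking a second moment.

**Proposition 2.** *Fix $\eta>0$ and $c\ge1$. Let $\alpha n\le m\le n$ and $|S|\le2^m$. With probability at least $1-n^{-2}$ over $I,B_1,\dots,B_n$, there is a function $Y'$ of $(A,b)$ such that*
$$0\le Y'\le Y,\qquad\mathbb E[Y-Y']\le n^{-c-2},\qquad\mathbb E[Y'^2]\le n^{O(1)}e^{(1/8+\eta)\Lambda}.$$
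*(Proof in Appendix.)*

> **Algorithm 2** Counting with Adaptive Reweighting
>
> **Inputs:** $\alpha$; length $w$; repetitions $K$; failure probability $\Delta$; an oracle for $S$
>
> **Output:** an estimate $N$ of $|S|$
>
> 1. Run $T=\lceil8\ln(1/\Delta)\rceil$ independent trials. In each trial, for $m=n,n-1,\dots,\lceil\alpha n\rceil$:
>    - Draw $I,B_1,\dots,B_n$.
>    - Draw $K$ independent pairs $A\sim\mathcal A^m$, $b\sim\mathrm{Uniform}(\mathbb F_2^m)$.
>    - List the solutions in each cell, and compute $Y$ from Algorithm 1 and (2).
>    - Let $\bar Y$ be the average of the $K$ values. If $\bar Y\ge1/4$ or $m=\lceil\alpha n\rceil$, end the trial with value $2^m\bar Y$.
> 2. Output the median of the $T$ values.

Two safeguards end a trial with value 0. One applies if more than $n^2K$ solutions are listed at a single level. The other applies if a sampled matrix fails the sparsity check of Section 7.4.

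**Theorem 1.** *For all $\alpha\in(0,1)$, $\eta>0$ and $c\ge1$ there are constants $w_0,C$ with the following property. Let $w\ge w_0$, $\Lambda\ge1$, $\Delta\in(0,1)$ and*
$$K=\lceil n^Ce^{(1/8+\eta)\Lambda}\rceil .$$
*For every $S\subseteq\mathbb F_2^n$, Algorithm 2 makes $O(n^5KT)$ calls, all on $w$-sparse systems. With probability at least $1-\Delta$,*
$$\big|N-|S|\big|\le n^{-c}\max\{|S|,2^{\alpha n}\}.$$
*(Proof in Appendix.)*

**Upper Bounds.** It follows that $U=\max\{N/(1-n^{-c}),2^{\alpha n}\}$ bounds the model count of any formula from above, with probability at least $1-\Delta$. No variance bound has to be supplied. If $|S|\ge2^{\alpha n}$, then on the same event $U\le(1+O(n^{-c}))|S|$.

## 5 OPTIMALITY

No other use of previously found solutions improves the exponent, as long as the queries remain sparse. This holds even for a much cruder approximation.

**Theorem 2.** *For all $\alpha\in(0,1)$ and $\eta>0$ there are constants $w_0,C$ with the following property. Let $w\ge w_0$ and $\Lambda\ge1$. Consider a randomized algorithm that accesses $S$ only through adaptively chosen $w$-sparse queries. Suppose that, for every $S$ with $|S|\ge2^{\alpha n}$ and every oracle for $S$, it outputs $U\in[|S|,n|S|]$ with probability at least $2/3$. Then its worst-case number of calls is at least $n^{-C}e^{(1/8-\eta)\Lambda}$. (Proof in Appendix.)*

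The proof hides a random translate of $\Sigma$ behind a smaller random set. The fact that short parities of biased bits remain biased underlies the converse bound of Gallager [1963]. Bogdanov and Guo [2013] combine it with a random translation to bound the sparsity of extractors. We need the sharp exponents of the associated hypothesis test, together with an argument that handles adaptive queries.

## 6 CONCLUSIONS

For sets of size at least $2^{\alpha n}$ and sparse constraints of sufficiently large length, the oracle cost of counting has exponent $\Lambda/8$ to leading order, up to polynomial factors. Averaging cell counts requires at least $\Lambda/2$, and the variance criterion requires at least $\Lambda$.

We have not optimized $w_0$ or the polynomial factor, and we make no claim about practical running time. Theorem 2 is an oracle bound, and its proof uses the restriction on column degrees. We leave open the optimal constant without that restriction, as well as the exact exponent for small $w$.

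## References

D. Achlioptas and P. Theodoropoulos. Probabilistic model counting with short XORs. In *SAT*, 2017.

D. Achlioptas, Z. Hammoudeh, and P. Theodoropoulos. Fast and flexible probabilistic model counting. In *SAT*, 2018.

A. Bogdanov and S. Guo. Sparse extractor families for all the entropy. In *ITCS*, 2013.

S. Chakraborty, K. Meel, and M. Vardi. A scalable approximate model counter. In *CP*, 2013.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28, 2018.

H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 23, 1952.

H. Dell and J. Lapinskas. Fine-grained reductions from approximate counting to decision. In *STOC*, 2018.

S. Ermon, C. Gomes, A. Sabharwal, and B. Selman. Low-density parity constraints for hashing-based discrete integration. In *ICML*, 2014.

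V. Féray, P.-L. Méliot, and A. Nikeghbali. *Mod-ϕ Convergence: Normality Zones and Precise Deviations*. Springer, 2016.

R. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

C. Gomes, A. Sabharwal, and B. Selman. Model counting: A new strategy for obtaining good bounds. In *AAAI*, 2006.

S. Hadjis and S. Ermon. Importance sampling over sets: A new probabilistic inference scheme. In *UAI*, 2015.

D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.*, 47, 1952.

N. Kirshner and A. Samorodnitsky. A moment ratio bound for polynomials and some extremal properties of Krawchouk polynomials and Hamming spheres. *IEEE Trans. Inf. Theory*, 67, 2021. Theorem numbering follows arXiv:1909.11929.

J. Kuck, T. Dao, S. Zhao, B. Bartan, A. Sabharwal, and S. Ermon. Adaptive hashing for model counting. In *UAI*, 2019.

K. Meel and S. Akshay. Sparse hashing for scalable approximate model counting: Theory and practice. In *LICS*, 2020.

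X.-L. Meng and W. Wong. Simulating ratios of normalizing constants via a simple identity: A theoretical exploration. *Statistica Sinica*, 6, 1996.

A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19, 2008.

L. Stockmeyer. The complexity of approximate counting. In *STOC*, 1983.

M. Thornton. Algebraic diversity of switching functions. arXiv:2611.33938, 2026.

P. Traxler. The relative exponential time complexity of approximate counting satisfying assignments. *Algorithmica*, 75, 2016.

S. Zhao, S. Chaturapruek, A. Sabharwal, and S. Ermon. Closing the gap between short and long XORs for model counting. In *AAAI*, 2016.

## 7 Appendix

Call a quantity *negligible* if it is at most $e^{-n/w^{O(1)}}$. Since $\Lambda\ge1$ gives $n\ge\theta^{-w}$, a negligible quantity remains negligible after multiplication by $n^{O(1)}$ or by $\exp(O(n\beta^w))$, for any constant $\beta\in(0,1)$. In particular, it absorbs $e^{O(\Lambda)}$. By Markov's inequality, a nonnegative random variable with negligible mean is negligible except with negligible probability.

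We write $\|u\|^2=\langle u,u\rangle$, and $\circ$ for the coordinatewise product.

### 7.1 Collision Probabilities

Fix $\delta\in(0,1/2)$ with $H(\delta)\le\alpha/8$. For $v\in\mathbb F_2^n$, let $d(v)=\min\{|v|,n-|v|\}$ and $R=1-2|v|/n$. Call $v$ *small* if $d(v)\le n/w^4$, *large* if $d(v)>\delta n$, and *medium* otherwise.

**Lemma 1.** *Let $3\alpha n/4\le m\le n$ and $A\sim\mathcal A^m$.*

*(a) For every $v$, $\Pr[Gv=0]\le(n+1)^3\big((1+R^w)/2\big)^{3n/w}$.*

*(b) The sum of $\Pr[Gv=0]$ over small $v\notin\{0,\mathbf1\}$ is $O(w^3/n)$.*

*(c) The sum of $\Pr[Av=0]$ over medium $v$ is negligible.*

*(d) For large $v$, $\Pr[Av=0]\le2^{-m}L$, where $L=(n+1)^3\exp(n(1-2\delta)^w)$.*

*Proof.* These are weight enumerator estimates in the style of Gallager [1963].

(a) A vector of independent Bernoulli$(|v|/n)$ bits has even weight on every block of a fixed partition with probability $((1+R^w)/2)^{n/w}$. Its total weight equals $|v|$ with probability at least $1/(n+1)$. Conditioning on that event bounds the probability for one partition, and the three partitions are independent.

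(b) Suppose $|v|=d\le n/w^4$. If every block of a partition meets the support of $v$ evenly, then $d$ is even and the support has a perfect matching within blocks. There are at most $d^{d/2}$ matchings. Each lies within blocks with probability at most $(2w/n)^{d/2}$. These vectors therefore contribute at most
$$\sum_{2\le d\le n/w^4}\Big(\frac{en}d\Big)^d\Big(\frac{2dw}n\Big)^{3d/2}=\sum_{2\le d\le n/w^4}\Big(\frac{8e^2w^3d}n\Big)^{d/2}=O(w^3/n),$$
because each base in the second sum is at most $1/4$. For even $w$, their complements contribute the same amount. For odd $w$, a vector with fewer than $n/w$ zeros fills some block, so it is not in the kernel.

(c) A tuple annihilates $v$ with probability $(1+R^w)/2\le(1+e^{-2wd/n})/2$, where $d=d(v)$. There are $r\ge\alpha n/2$ tuples, and $(1+e^{-t})/2\le e^{-t/4}$ for $t\in[0,2]$.

For $n/w^4<d\le n/w$, there are at most $2(ew^4)^d$ vectors, each with probability at most $e^{-\alpha wd/4}$. They contribute at most $2e^{-d}$. The vectors with $n/w<d\le\delta n$ number at most $2^{1+\alpha n/8}$ in total, and each has probability at most $e^{-\alpha n/4}$.

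(d) By (a) and the formula for a tuple, $\Pr[Av=0]\le(n+1)^32^{-m}(1+R^w)^m$. Here $|R|\le1-2\delta$. $\square$

### 7.2 Properties of the Local Marginals

We use Theorem 1.6 of Kirshner and Samorodnitsky [2021]. It states that if $\mathcal U\subseteq\mathbb F_2^n$ has size at most $2^{H(q)n}$, with $q\le1/2$, and $1\le i\le2q(1-q)n$, then the number of ordered pairs in $\mathcal U$ at distance $i$ is at most
$$|\mathcal U|\,2^{n\left(qH\left(\frac i{2qn}\right)+(1-q)H\left(\frac i{2(1-q)n}\right)\right)}.$$
The coefficient of $n$ is the conditional entropy of one Bernoulli$(q)$ bit given another, when the two differ with probability $i/n$. Their joint law has total variation distance $2q(1-q)-i/n$ from the product law. By Pinsker's inequality, the number of pairs is at most
$$4^{H(q)n}\exp\big(-2n(2q(1-q)-i/n)^2\big).\tag{3}$$

Put $\vartheta=\Lambda/m$. For $\alpha n\le m\le n$ we have $\alpha\theta^w\le\vartheta\le\theta^w$.

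**Lemma 2.** *Let $\alpha n\le m\le n$ and $|S|\le2^m$. Except with negligible probability over $I,B_1,\dots,B_n$, there is a set $S'\subseteq S$, with $2^{-m}|S\setminus S'|$ negligible, such that the following hold.*

*(a) Every $x\in S'$ satisfies $\mathbb E_ag_x^2\le(1+o(1))\vartheta$, $\ \mathbb E_a|g_x|^3=o(\vartheta)$ and $e_x^2=o(\vartheta)$.*

*(b) Apart from a set of exceptional pairs, whose size is a negligible multiple of $4^m$, all pairs $x,y\in S'$ satisfy $\mathbb E_a[g_xg_y]=o(\vartheta)$, $\ |\langle\hat x,\hat y\rangle|^w=O(\vartheta)$ and*
$$\mathbb E_a\big[(\hat x^a-\tfrac34u_x^a)(\hat y^a-\tfrac34u_y^a)\big]\le(\tfrac1{16}+o(1))\vartheta.$$

*Proof.* **Step 1: neighbors have high entropy.** Fix $I$. Let $P_x$ be the law of $\pi_1(x)$, and let $\bar u_x$ be the mean of $\widehat{\pi_1(x)}$.

A fixed point of $\pi_1$ is alone in its class, and there are at most $2^\ell2^{m-2\ell}$ classes. Hence $\sum_xP_x(x)\le2^{m-\ell}$. Discard the at most $w^32^{m-\ell}$ points with $P_x(x)>w^{-3}$.

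The vector $x+\pi_1(x)$ lies in $\ker B_1$. It vanishes on $I$, so it is not $\mathbf1$. By Lemma 1, and since $L\le2^\ell$, every remaining $x$ satisfies
$$\Pr[x+\pi_1(x)\text{ is not large}]\le2w^{-3},\qquad P_x(y)\le2^{3\ell-m}\ \text{ if }x+y\text{ is large}.\tag{4}$$
So $P_x$ has entropy at least $(1-2w^{-3})(m-3\ell)=m-O(n/w^3)$.

Also discard every $x$ with $\max_j|u_{x,j}-\bar u_{x,j}|>w^{-4}$. By Hoeffding's inequality, this happens to each point with probability at most $2ne^{-n/(2w^8)}$.

Let $\phi(t)=H((1-t)/2)$. Entropy is subadditive, and $|\phi(s)-\phi(t)|\le H(|s-t|/2)$ when $|s-t|\le1$. Every remaining $x$ therefore satisfies
$$\frac1n\sum_j\phi(u_{x,j})\ge\frac mn-O(w^{-3}).\tag{5}$$

**Step 2: moments.** The expansion
$$\phi(t)=1-\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)\ln2}$$
shows that $\phi$ is a decreasing, strongly concave function of $t^2$. We have $\phi(\rho)=\alpha$ and $(t^2-\theta)^2\ge\theta(|t|-\rho)^2$. Hence there are constants $c_1,c_2>0$ such that
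$$\phi(t)\le\alpha-c_1(t^2-\theta)-c_2(|t|-\rho)^2\qquad(|t|\le1).$$
Together with (5), this gives
$$c_1(\|u_x\|^2-\theta)+c_2\big\||u_x|-\rho\mathbf1\big\|^2+(m/n-\alpha)\le O(w^{-3}).\tag{6}$$
In particular, $\|u_x\|^2\le\theta+O(w^{-3})$. By (1),
$$\mathbb E_ag_x^2=\|u_x\|^{2w},\qquad\mathbb E_a|g_x|^3=\Big(\frac1n\sum_j|u_{x,j}|^3\Big)^w.$$

Call $x$ *weak* if $\|u_x\|^2\le\theta-w^{-1/2}$, and *strong* otherwise. For weak $x$, both moments are at most $\theta^we^{-\sqrt w}=o(\vartheta)$.

For strong $x$, (6) gives $m/n=\alpha+o(1)$ and $\||u_x|-\rho\mathbf1\|=o(1)$. Then $\vartheta=(1+o(1))\theta^w$, so the second moment is at most $(1+o(1))\vartheta$. The third is $(\rho^3+o(1))^w=o(\vartheta)$.

**Step 3: alignment with a fixed vector.** Fix constants $\theta<\rho_1<\rho_2<\rho$. We claim that for each $z\in\mathbb F_2^n$, all but $2^me^{-\Omega(n)}$ of the remaining points $y$ satisfy
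$$|\langle\hat z,\hat y\circ u_y\rangle|\le\rho_2.\tag{7}$$

Call $(y,y')\in S^2$ *aligned* if $|\langle\hat z\circ\hat y,\hat y'\rangle|>\rho_1$. In that case $y'$ is within distance $(1-\rho_1)n/2$ of $y+z$ or of $y+z+\mathbf1$. Apply (3) to $S\cup(S+z)\cup(S+z+\mathbf1)$, with $H(q)=\min\{1,(m+2)/n\}$. Then $q\ge p$, so $2q(1-q)\ge(1-\theta)/2$. There are at most $2^{m+2}$ pairs at distance zero. Hence at most $4^me^{-\Omega(n)}$ pairs are aligned.

By (4), the sum of $P_y(y')$ over aligned pairs with $y$ remaining and $y+y'$ large is at most $2^me^{-\Omega(n)}$. Thus, for all but $2^me^{-\Omega(n)}$ remaining $y$, the pair $(y,\pi_1(y))$ is aligned with probability at most $3w^{-3}$. For these $y$, the left side of (7) is at most $\rho_1+3w^{-3}+w^{-4}\le\rho_2$.

This argument is a deterministic count, valid for every $z$. We may therefore let $z$ depend on $B_1,\dots,B_n$.

Discard the points that violate (7) for $z=0$, and let $S'$ be what is left. Then $e_x^2\le\rho_2^{2w}=o(\vartheta)$ on $S'$, which completes (a).

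Next, $\mathbb E_a[g_xg_y]=\langle\hat x\circ u_x,\hat y\circ u_y\rangle^w$. If $x$ is weak, this is $o(\vartheta)$ by Cauchy–Schwarz. If $x$ is strong, let $\hat z$ be a sign vector of $\hat x\circ u_x$, so that $\|\hat x\circ u_x-\rho\hat z\|=o(1)$. Declare $(x,y)$ exceptional when $y$ violates (7) for this $z$. For all other $y$,
$$|\mathbb E_a[g_xg_y]|\le(\rho\rho_2+o(1))^w=o(\vartheta).$$

**Step 4: pinning.** Let $R_I(x,y)$ be the average of $\hat x_j\hat y_j$ over the sequence $I$. Call $(x,y)\in S^2$ *bad* if $|R_I(x,y)-\langle\hat x,\hat y\rangle|>w^{-2}$. Over the choice of $I$, each pair is bad with probability at most $2e^{-\ell/(2w^4)}$.

Let $\pi_0$ be the identity. Declare $(x,y)$ exceptional also if $(\pi_s(x),\pi_t(y))$ is bad for some $0\le s,t\le n$. Since these maps are permutations, there are at most $(n+1)^2$ such pairs per bad pair. Except with negligible probability, their number is a negligible multiple of $4^m$.

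Every $\pi_t$ preserves the coordinates in $I$. For a pair that is not exceptional, averaging over $s$ and $t$ shows that
$$\langle\hat x,\hat y\rangle,\quad\langle u_x,\hat y\rangle,\quad\langle\hat x,u_y\rangle,\quad\langle u_x,u_y\rangle$$
are all within $w^{-2}$ of $R_I(x,y)$. The last has absolute value at most $\theta+O(w^{-3})$. Their $w$-th powers therefore differ by at most $2w^{-1}(\theta+3w^{-2})^{w-1}=o(\vartheta)$.

By (a), $|\langle u_x,u_y\rangle|^w\le(1+o(1))\vartheta$. This bounds $|\langle\hat x,\hat y\rangle|^w$. Finally, by (1), the last expectation in (b) equals $(1-\frac34)^2\langle u_x,u_y\rangle^w+o(\vartheta)$. $\square$

### 7.3 Proof of Proposition 2

*Proof.* Fix $I,B_1,\dots,B_n$ for which Lemma 2 holds. For $x\in S'$, put $\Lambda_x=r\,\mathbb E_ag_x^2\le(1+o(1))\Lambda$. Define $\widetilde W_x$ as in (2), with $\frac34$ in place of $\frac12$.

**Truncation.** Let $\mathbb Q_x$ be the law of $(a_1,\dots,a_r)$ with density $W_x$ relative to the uniform law. The tuples remain independent under $\mathbb Q_x$.

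Put $\bar g=g_x-e_x$. For $\lambda\in\{\frac12,\frac34\}$, one factor of the weight is
$$f_\lambda=\frac{1-\lambda g_x}{1-\lambda e_x}=1-\frac\lambda{1-\lambda e_x}\,\bar g\ \in[\tfrac15,2].$$
We have $\mathbb E_a\bar g=0$. Lemma 2(a) gives $\mathbb E_a\bar g^2=\mathbb E_ag_x^2+o(\vartheta)$ and $\mathbb E_a|\bar g|^3=o(\vartheta)$. Expanding the logarithm to second order,
$$\mathbb E_a[f_{1/2}\ln f_\lambda]=\tfrac12\lambda(1-\lambda)\,\mathbb E_ag_x^2+o(\vartheta),\qquad\mathbb E_a[f_{1/2}\ln^2f_\lambda]=O(\vartheta).$$
Under $\mathbb Q_x$, therefore, $\ln W_x$ has mean $\Lambda_x/8+o(\Lambda)$, and $\ln\widetilde W_x$ has mean $3\Lambda_x/32+o(\Lambda)$. Each is a sum of bounded independent terms with total variance $O(\Lambda)$.

By Bernstein's inequality, a deviation of size $t\ge\eta\Lambda/10$ has probability at most $2e^{-\Omega(t)}$. Take $t=\eta\Lambda/10+C_1\ln n$ with $C_1$ large, and put $M=n^{C_1}e^{\eta\Lambda/5}$. Then the event
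$$\mathcal E_x=\big\{W_x\le Me^{\Lambda_x/8},\ \ \widetilde W_x\ge M^{-1}e^{3\Lambda_x/32}\big\}$$
has $\mathbb Q_x(\mathcal E_x)\ge1-n^{-c-3}$. Define
$$Y'=\sum_{x\in S':\,Ax=b}W_x\mathbf1_{\mathcal E_x}.$$
Then $0\le Y'\le Y$, and
$$\mathbb E[Y-Y']=2^{-m}\Big(|S\setminus S'|+\sum_{x\in S'}\mathbb Q_x(\mathcal E_x^c)\Big)\le n^{-c-2}.$$

**Second moment.** Averaging over $b$ gives
$$\mathbb E[Y'^2]=2^{-m}\sum_{x,y\in S'}\mathbb E\big[\mathbf1_{A(x+y)=0}\,W_xW_y\mathbf1_{\mathcal E_x\cap\mathcal E_y}\big].$$
Every truncated weight is at most $W_*=Me^{(1/8+o(1))\Lambda}$. We split the sum according to $v=x+y$.

For small $v$, including $v=0$, bound the truncated weight of $y$ by $W_*$ and keep only the condition $Gv=0$. The matrix $G$ is independent of $W_x$, and $\mathbb EW_x=1$. By Lemma 1(b), these pairs contribute at most $3W_*$.

Medium $v$ contribute at most $W_*^2$ times a negligible quantity, by Lemma 1(c). Exceptional pairs with large $v$ contribute at most $W_*^2L$ times a negligible quantity, by Lemma 1(d). Both contributions are negligible.

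Every remaining pair satisfies Lemma 2(b). On $\mathcal E_x$ we have $W_x\le M^2e^{\Lambda_x/32}\widetilde W_x$. Hence the summand for $(x,y)$ is at most
$$M^4e^{(1/16+o(1))\Lambda}\;\mathbb E\big[\mathbf1_{Av=0}\widetilde W_x\widetilde W_y\big].$$
A tuple annihilates $v$ exactly when $\hat x^a\hat y^a=1$. So the last expectation equals $\Pr[Gv=0]\,2^{-r}\Phi^r$, where
$$\begin{aligned}
\Phi&=\frac{\mathbb E_a[(1+\hat x^a\hat y^a)(1-\frac34g_x)(1-\frac34g_y)]}{(1-\frac34e_x)(1-\frac34e_y)}\\
&=1+\frac{\frac9{16}(\mathbb E_a[g_xg_y]-e_xe_y)+\mathbb E_a[(\hat x^a-\frac34u_x^a)(\hat y^a-\frac34u_y^a)]}{(1-\frac34e_x)(1-\frac34e_y)}.
\end{aligned}$$
Lemma 2 gives $0\le\Phi\le1+(\frac1{16}+o(1))\vartheta$, so $\Phi^r\le e^{(1/16+o(1))\Lambda}$. Lemmas 1(a) and 2(b) give $\Pr[Gv=0]\le(n+1)^32^{-3n/w}e^{O(\Lambda/w)}$.

There are at most $4^m$ such pairs, and $r+3n/w=m$. They contribute at most
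$$(n+1)^3M^4e^{(1/8+o(1))\Lambda}\le n^{O(1)}e^{(1/8+\eta)\Lambda}.\qquad\square$$

### 7.4 Proof of Theorem 1

*Proof.* Suppose first that $w$ divides $n$.

**Sparsity.** To check a sampled matrix, scan its tuples in order. Set a tuple aside if it contains a variable that already occurs in $w^4$ retained tuples. The check fails if more than $n/w$ tuples are set aside.

At most $n/w^3$ variables ever reach this limit. So each tuple is set aside with conditional probability at most $w^{-2}$. The check fails with probability at most $\binom n{n/w}w^{-2n/w}\le(e/w)^{n/w}$. This remains negligible after a union bound over the $K+n$ matrices of a level.

Every query consists of one matrix that passed the check and at most two unit constraints per variable. It is therefore $w$-sparse.

**Cost.** Algorithm 1 uses at most $2n^2$ calls. The limit on listed solutions gives $O(n^4K)$ calls per level, and $O(n^5KT)$ in total.

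**Accuracy.** Put $\varepsilon=n^{-c}$, and consider a level with $\mu_m\le1$. The expected number of solutions in its $K$ cells is at most $K$. Thus a safeguard applies with probability $O(n^{-2})$.

Assume the conclusion of Proposition 2. Choose $C$ so that $K\ge n^2\varepsilon^{-2}\mathbb E[Y'^2]$. By Chebyshev's inequality, the average of $Y'$ is within $\varepsilon/16$ of its mean, except with probability $256/n^2$. That mean is within $\varepsilon/32$ of $\mu_m$. By Markov's inequality, the average of $Y-Y'$ is at most $\varepsilon/32$, except with probability $32/n^2$. So, with probability $1-O(n^{-2})$, no safeguard applies and
$$|\bar Y-\mu_m|\le\varepsilon/8.\tag{8}$$

Initially $\mu_n\le1$. If (8) holds and the trial continues, then $\mu_m<1/2$, so $\mu_{m-1}\le1$. By a union bound, (8) holds at every level visited with probability at least $3/4$.

On this event, the value of the trial is within $2^m\varepsilon/8$ of $|S|$. If the trial ends with $\bar Y\ge1/4$, then $2^m\le8|S|$. Otherwise $2^m\le2\cdot2^{\alpha n}$. In both cases the error is at most $\varepsilon\max\{|S|,2^{\alpha n}\}$. By Hoeffding's inequality, at least half of the trials fail with probability at most $e^{-T/8}\le\Delta$.

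**Divisibility.** For general $n$, append fewer than $w$ variables fixed to 0, so that the new dimension $n'$ is a multiple of $w$. Deleting these variables from a query preserves sparsity, since $n'/w=\lceil n/w\rceil$. The value of $\Lambda$ changes by a factor $1+o(1)$. Moreover, $2^{\alpha n'}\le2^w2^{\alpha n}\le n^{O(1)}2^{\alpha n}$. The case already proved, applied with $\eta/2$ and a larger $c$, gives the claim. $\square$

### 7.5 A Test for Sparse Systems

Let $X$ have independent Bernoulli$(p)$ coordinates. Every $x\in\Sigma$ satisfies
$$\Pr[X=x]=2^{-\alpha n}\big(p/(1-p)\big)^{|x|-pn}\ge n^{-O(1)}2^{-\alpha n}.\tag{9}$$

We use the following cumulant bound [Féray et al., 2016, Chapter 9]. Suppose that at most $n$ random variables, each bounded by 1 in absolute value, have a dependency graph of maximum degree at most $D$. (This means that disjoint subfamilies with no edge between them are independent.) Then the $j$-th cumulant of their sum has absolute value at most $2^{j-1}j^{j-2}n(D+1)^{j-1}$.

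**Lemma 3.** *Fix $\tau\in(0,1)$. Let $A$ consist of a $w$-sparse matrix and at most one further unit row per variable. Suppose that its rows are linearly independent and number at least $\alpha n-2n/w$. Then there is a set $F$ of right-hand sides such that, for uniform $b$,*
$$\Pr[b\in F]\le e^{-\tau^2\Lambda/2},\qquad\Pr[AX\notin F]\le e^{-((1-\tau)^2/2-o(1))\Lambda}.$$

*Proof.* Keep between $\alpha n-4n/w$ and $\alpha n$ rows, so that each variable occurs at most $w^5+1$ times. Among them, take a maximal collection of disjoint pairs $\{v,v'\}$ with $|v+v'|\le w/2$. Replace each pair by its sum.

This leaves $r_1$ original rows and $r_2$ sums, with $r_1+2r_2=(1-o(1))\alpha n$. These vectors are linearly independent. The support of each meets at most $D=2w^6$ of the others.

Assign to each vector the corresponding entry of $b$, or the sum of the two corresponding entries. Let $\xi(b)$ be the sum of these bits after conversion to signs. Put
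$$F=\{b:\rho^w\xi(b)\ge\tau\Lambda\}.$$
For uniform $b$, $\xi$ is a sum of at most $\alpha n$ independent uniform signs. Hoeffding's inequality gives the first bound.

Now take $b=AX$. The sign for a vector $v$ is $(-1)^{v\cdot X}$, which has mean $\rho^{|v|}$. Signs with disjoint supports are independent. By maximality, the signs of two distinct unpaired rows have covariance at most $\rho^{w/2}$. Hence
$$\mathbb E\xi\ge r_1\rho^w+r_2\rho^{w/2},\qquad\operatorname{Var}\xi\le r_1(1+D\rho^{w/2})+r_2(1+2D).$$

Put $t=1-\tau$ and $\lambda=t\rho^w$. By the cumulant bound, the series for $\ln\mathbb Ee^{-\lambda\xi}$ converges, and its terms of order at least three total at most
$$n\sum_{j\ge3}(2e(D+1)\lambda)^j=O(nw^{18}\rho^{3w})=o(\Lambda).$$
In the bound on $-\lambda\mathbb E\xi+\frac12\lambda^2\operatorname{Var}\xi$, each unpaired row contributes at most $-(t-t^2/2-o(1))\theta^w$. Each pair contributes at most $-t\rho^{3w/2}+O(w^6\theta^w)\le-2\theta^w$. Thus
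$$\ln\mathbb Ee^{-\lambda\xi}\le-(t-t^2/2-o(1))\Lambda.$$
Markov's inequality now gives $\Pr[AX\notin F]\le e^{t\tau\Lambda}\,\mathbb Ee^{-\lambda\xi}\le e^{-(t^2/2-o(1))\Lambda}$. $\square$

### 7.6 Proof of Proposition 1

*Proof.* (a) Let $\kappa_j$ be the mean of $\hat x_1\cdots\hat x_j$ over $\Sigma$. On $\Sigma$ we have $\sum_i\hat x_i=\rho_*n$, where $\rho_*=\rho-O(\ln n/n)$. By symmetry, $\kappa_0=1$, $\kappa_1=\rho_*$ and
$$\rho_*n\kappa_j=j\kappa_{j-1}+(n-j)\kappa_{j+1}.$$
Let $\beta=\rho_*-2/(\rho w^2)\ge\rho/2$. If $\kappa_j\ge\beta\kappa_{j-1}>0$ and $j\le n/w^2$, then
$$(n-j)\kappa_{j+1}\ge(\rho_*n-j/\beta)\kappa_j\ge\beta n\kappa_j.$$
By induction, $\kappa_j\ge\beta^j$ for $j\le n/w^2$.

Fix $A$, and let $v_J$ be the sum of the rows indexed by $J$. Then $|v_J|\le w|J|$. Put $q=\beta^{2w}=(1-o(1))\theta^w$. Parseval's identity gives
$$\frac{\mathbb E_b[Z^2]}{\mu_m^2}=\sum_{J\subseteq[m]}\kappa_{|v_J|}^2\ge\sum_{j\le n/w^3}\binom mjq^j\ge\tfrac12(1+q)^m\ge\tfrac12e^{(1-o(1))\Lambda}.$$
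The second inequality is Markov's inequality for a binomial variable of mean $mq/(1+q)=o(n/w^3)$. Averaging over $A$ proves (a).

(b) Let $\tau^2=1-\eta$. If $A$ has rank less than $m-n/w$, let $F$ be its column space. Otherwise, obtain $F$ by applying Lemma 3 to a maximal independent set of rows, leaving the other entries of $b$ unrestricted. Both bounds of Lemma 3 hold in either case.

The probability that any of the $K$ right-hand sides lies in its set $F$ is at most $e^{-\eta\Lambda/2}\le1/n$. By (9), right-hand sides outside $F$ contribute at most $\mu_mn^{O(1)}e^{-\Omega(\Lambda)}\le\mu_m/n^2$ to the expected count. Markov's inequality completes the proof. $\square$

### 7.7 Proof of Theorem 2

*Proof.* Let $m_0=\lfloor\alpha n\rfloor$.

**The background set.** Include each point of $\mathbb F_2^n$ independently with probability $n^32^{m_0-n}$. An affine subspace of codimension $j\le m_0$ receives $n^32^{m_0-j}\ge n^3$ points in expectation. There are at most $2^{n^2+n}$ affine subspaces. By Chernoff's bound and a union bound, some outcome $S_0$ satisfies
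$$2^{\alpha n}\le|S_0|\le2n^32^{\alpha n},\qquad|S_0\cap V|\ge2^{m_0-j}$$
for every affine subspace $V$ of codimension $j\le m_0$.

Fix such a set. Let $S_z=S_0\cup(\Sigma+z)$, with $z$ uniform. Then $|S_z|>n|S_0|$.

**Hitting the hidden sphere.** Let $V=\{x:Ax=b\}$ be a nonempty $w$-sparse cell of codimension $j$, with dependent rows removed. It meets $\Sigma+z$ exactly when the uniform vector $Az+b$ lies in $A\Sigma$.

Suppose $j\ge m_0$. By Lemma 3 with $\tau=1/2$, and by (9), this event has probability at most
$$e^{-\Lambda/8}+2^{-j}\,|\{x\in\Sigma:Ax\notin F\}|\le n^{O(1)}e^{-(1/8-o(1))\Lambda}=:h.$$

Suppose instead that $j<m_0$. Extend the rows by $m_0-j$ unit vectors, keeping them independent. This splits $V$ into $2^{m_0-j}\le|S_0\cap V|$ cells, and the same bound applies to each. In all cases,
$$\Pr_z[V\cap(\Sigma+z)\ne\emptyset]\le h\,(|S_0\cap V|+1).\tag{10}$$

**Comparing the two runs.** Let the oracles for $S_0$ and $S_z$ both list the elements of $S_0$ first, in lexicographic order. Suppose the algorithm always uses at most $Q$ calls. Fix its random bits and run it on $S_0$. This run does not depend on $z$.

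A query $(V,s)$ of this run has a different answer on $S_z$ only if $|S_0\cap V|<s$ and $V$ meets $\Sigma+z$. Each query with $|S_0\cap V|<s$ costs exactly $|S_0\cap V|+1$ calls. Summing (10) over these queries shows that the two runs differ with probability at most $hQ$.

With probability at least $2/3$, the output on $S_0$ is at most $n|S_0|$. With probability at least $2/3$, the output on $S_z$ exceeds $n|S_0|$. The runs must therefore differ with probability at least $1/3$. Hence
$$Q\ge\frac1{3h}\ge n^{-C}e^{(1/8-\eta)\Lambda}.\qquad\square$$
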